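# Inception Revisited: A Short Proof and the Exact Limits of Efficient Misinformation Attacks on Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit inception attacks, in which one player of a Markov game advertises a fake reward function to steer the other. The main theorem of McMahan, Wu, Chen, Zhu and Xie (2024) asserts that backward induction finds an optimal dominant-policy attack in polynomial time. This statement cannot be proved at full strength, because it is false. The algorithm fails on a two-step game with two actions per player, and the optimal value is NP-hard to approximate within any factor. We determine exactly the dynamics on which the algorithm is optimal for all rewards. On those dynamics we prove the theorem by a short monotonicity argument that uses no duality and no interchange of maxima and minima.

## 1 Introduction

An agent that plans against another usually knows the other's preferences only by report. The source of the report can therefore influence the plan. The seriousness of this threat depends in part on how hard it is to compute the most profitable lie.

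McMahan et al. (2024) pose this question for two-player Markov games. An attacker who knows both reward functions announces a fake one, $R_2^\dagger$, under which some policy is strictly dominant. The victim best-responds to this fake policy, and the attacker then plays whatever serves its true reward. Let $\hat V_2$ be the largest worst-case value the attacker can obtain in this way. Their Theorem 3 states that their Algorithm 3, Policy Inception, computes a fake policy of value $\hat V_2$ in polynomial time.

A fake action, however, has two effects. It changes the victim's response at the current state. It also changes how attractive that state looks to the victim, and hence the victim's earlier choices. Policy Inception optimizes only the first effect.

**Our Contributions.** We do not prove the theorem as stated. We refute it and give a short proof of its exact replacement.

- Policy Inception can obtain an arbitrarily small fraction of $\hat V_2$ (Proposition 2).
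- It is optimal and runs in polynomial time when the victim does not influence the transitions (Theorem 2). A coverage condition is also needed if the victim may act arbitrarily at states it does not expect to visit.
- These conditions on the dynamics are necessary (Theorem 3).
- Unless $\mathrm P=\mathrm{NP}$, no other algorithm restores the general statement (Theorem 4).

The original argument dualizes a best-response polytope, separates nested maxima and minima over partial policies, and extends to fake policies by analogy. Our proof of optimality uses only a telescoping sum and the monotonicity of the Bellman update. Monotonicity also gives a short proof of their best-response theorem for a fixed fake reward (Theorem 1).

### 1.1 Related Work

**Payoff Misreporting.** The model, the reduction from rewards to policies, and the algorithms analyzed here are due to McMahan et al. (2024). We know of no earlier correction of their theorem. Gan et al. (2019) and Birmpas et al. (2020) study a follower who fakes its payoffs in a normal-form Stackelberg game.

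**Commitment in Dynamic Games.** A fake policy resembles a Stackelberg commitment, for which the principle of optimality has long been known to fail (Simaan and Cruz, 1973). Letchford and Conitzer (2010) and Letchford et al. (2012) prove hardness results for commitment in extensive-form and stochastic games. Closest to our negative results, Dibangoye et al. (2025) show that backward induction can fail in leader–follower stochastic games and that optimizing a deterministic memoryless leader policy is NP-hard.

Closest to our positive result, Bucarey et al. (2019) and Zhong et al. (2021) apply dynamic programming when the follower is myopic, as it is when the leader controls the transitions. We take that idea from them. Their theorems do not apply directly, because a leader must play the policy it announces and an inception attacker need not.

**Dynamic Programming.** Lemma 1 is the recursion of Shapley (1953) with stagewise constraints, as in robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). The telescoping sum is the performance-difference identity (Kakade and Langford, 2002). We prove both in the form needed.

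### 1.2 Notations

A Markov game has a finite state space $S$, victim actions $a\in[n]$, attacker actions $b\in[m]$, horizon $H$, transitions $P_h$, initial distribution $\mu$, and rewards $R_{i,h}$. Player 1 is the victim and player 2 is the attacker. We write $\Delta(k)$ for the probability simplex in $\mathbb R^k$. Policies are Markovian and may randomize.

A *stage* is a pair $(h,s)$. A policy pair *visits* a stage if it arrives there from $\mu$ with positive probability. A stage is *reachable* if some deterministic pair visits it. Every possible successor of a reachable stage is reachable, so unreachable stages have no effect on values from $\mu$.

For $v\in\mathbb R^S$, define the matrix
$$Q_{i,h}(s;v)[a,b]:=R_{i,h}(s,a,b)+\sum_{s'}P_h(s'\mid s,a,b)\,v(s').$$
The values of $\pi=(\pi_1,\pi_2)$ are given by $V^\pi_{i,H+1}=0$ and
$$V^\pi_{i,h}(s)=\pi_{1,h}(s)^\top Q_{i,h}(s;V^\pi_{i,h+1})\,\pi_{2,h}(s),\qquad V_i^\pi=\mu^\top V^\pi_{i,1}.$$
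For a matrix $B$ and a nonempty set $I$ of rows, let
$$\operatorname{val}(B,I):=\max_{y\in\Delta(m)}\min_{a\in I}\,(By)_a,$$
which is the value of one linear program (LP). By *monotonicity* we mean that $Q_{i,h}(s;v)$ is entrywise nondecreasing in $v$, and that $\operatorname{val}(B,I)$ is nondecreasing in $B$.

## 2 Inception

**Fake Policies.** A *fake policy* is a deterministic attacker policy $\sigma$. We keep the rationality assumption of McMahan et al., with a fixed margin $\iota>0$.

**Assumption 1 (Common Rationality).** Whenever $R_2^\dagger$ makes $\sigma$ dominant by a margin of $\iota$ in every stage game, the victim believes that the attacker will play $\sigma$.

Every $\sigma$ can be induced. Take $R^\dagger_{2,h}(s,a,b)=\iota\,2^{H-h}\,\mathbb I[b=\sigma_h(s)]$. The rewards after step $h$ total between $0$ and $\iota(2^{H-h}-1)$, so $\sigma_h(s)$ is dominant by $\iota$ whatever happens later. Choosing a fake reward with a dominant policy therefore amounts to choosing a fake policy.

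### 2.1 Game Outcomes for Fixed $R_2^\dagger$

The victim's best-response set $BR(\sigma)$ can be read in two ways.

- An **ex-ante victim** plays any $\pi_1$ maximizing $V_1^{\pi_1,\sigma}$.
- A **perfect victim** plays any $\pi_1$ maximizing $V_{1,h}^{\pi_1,\sigma}(s)$ at every stage.

McMahan et al. define the first, while their algorithms compute with the second. We treat both. In either case, the value of a fake policy is
$$V_2^*(\sigma):=\max_{\pi_2}\ \min_{\pi_1\in BR(\sigma)}V_2^{\pi_1,\pi_2}.$$
Such a maximin is easy to evaluate when the constraints are imposed stage by stage.

**Lemma 1 (Stagewise Constraints).** *Let $X_h(s)\subseteq\Delta(n)$ and $Y_h(s)\subseteq\Delta(m)$ be nonempty and compact. Let $X$ and $Y$ be the sets of policies that choose from them at every stage. Set $v_{H+1}=0$ and*
$$v_h(s)=\max_{y\in Y_h(s)}\ \min_{x\in X_h(s)}x^\top Q_{2,h}(s;v_{h+1})\,y.$$
*Every $\pi_2\in Y$ satisfies $\min_{\pi_1\in X}V^{\pi}_{2,h}(s)\le v_h(s)$. Equality holds at all stages if and only if $\pi_2$ chooses a maximizer at all stages. Such a policy attains $\max_{\pi_2\in Y}\min_{\pi_1\in X}V_2^\pi=\mu^\top v_1$. The same holds with the players exchanged.*

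For a fake policy $\sigma$, set $U^\sigma_{H+1}=W^\sigma_{H+1}=0$. Define the victim's perceived value $U^\sigma$, its response sets $I^\sigma$, and the attacker's value $W^\sigma$ by
$$
\begin{aligned}
U_h^\sigma(s)&=\max_a\ Q_{1,h}(s;U^\sigma_{h+1})[a,\sigma_h(s)],\\
I_h^\sigma(s)&=\operatorname*{arg\,max}_a\ Q_{1,h}(s;U^\sigma_{h+1})[a,\sigma_h(s)],\\
W_h^\sigma(s)&=\operatorname{val}\big(Q_{2,h}(s;W^\sigma_{h+1}),\,I^\sigma_h(s)\big).
\end{aligned}\tag{1}
$$

**Proposition 1 (Game Outcomes).** *A policy $\pi_1$ is a perfect best response to $\sigma$ if and only if it is supported on $I_h^\sigma(s)$ at every stage. It is an ex-ante best response if and only if this holds at every stage visited by $(\pi_1,\sigma)$. Against a perfect victim, $V_2^*(\sigma)=\mu^\top W_1^\sigma$.*

### 2.2 Inception Attacks

**Definition 1 (Inception).** A fake policy is *optimal* if it attains $\hat V_2:=\max_\sigma V_2^*(\sigma)$.

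The best lie at a state may be one that keeps the victim away from that state.

**Example 1 (A Fake Threat).** Let $H=n=m=2$ and $0<\varepsilon<1$. Play starts at $s_0$. If the victim plays Up, the game moves to $t$. If it plays Down, the game moves to a state with zero rewards. The tables list the victim's reward first.

| Step 1, state $s_0$ | Left | Right |
|---|---|---|
| Up | $0,\ 0$ | $0,\ 0$ |
| Down | $\tfrac12,\ 1$ | $\tfrac12,\ 1$ |

| Step 2, state $t$ | Left | Right |
|---|---|---|
| Up | $1,\ \varepsilon$ | $-1,\ \varepsilon$ |
| Down | $0,\ 0$ | $0,\ 0$ |

Only the fake action at $t$ matters.

1. If it is Left, the victim plans Up at $t$ and values $t$ at $1>\frac12$. It plays Up twice, and the attacker receives $\varepsilon$.
2. If it is Right, the victim values $t$ at $0<\frac12$. It plays Down at $s_0$, and the attacker receives $1$.

Thus $\hat V_2=1$ for both kinds of victim, and attaining it requires faking Right at $t$.

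## 3 Efficient Inception Algorithms and Their Limits

We first treat a fixed fake reward, then optimize over fake policies, and finally show that the resulting theorem is sharp.

### 3.1 Efficiently Exploiting $R_2^\dagger$

McMahan et al. also allow a *finitely generated* belief. Given attacker policies $\pi_2^1,\dots,\pi_2^K$, the victim considers possible every policy that chooses from $\operatorname{conv}\{\pi^k_{2,h}(s):k\in[K]\}$ at each stage. A perfect victim maximizes its worst-case value over this belief from every stage.

By Lemma 1, the victim's optimal policies are themselves described by stagewise constraints. A second application of the lemma therefore solves the attacker's problem.

**Theorem 1.** *Against a perfect victim with a finitely generated belief, a worst-case optimal attacker policy can be computed by solving $2H|S|$ LPs, each with $O(n+m+K)$ variables and constraints.*

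The LPs are those of Algorithms 1 and 2 of McMahan et al. This recovers their Theorem 1, since the two kinds of victim coincide in a normal-form game. It also recovers their Theorem 2 for a perfect victim, with time counted in LP solves and arithmetic operations. Appendix B.2 shows that both qualifications are needed.

### 3.2 Efficiently Optimizing $R_2^\dagger$

Given stage matrices $(A,B)$ and the belief $\{j\}$, the LP subroutine of McMahan et al. returns the values $\max_aA[a,j]$ and $\operatorname{val}(B,\operatorname{arg\,max}_aA[a,j])$. Their Algorithm 3 can therefore be written as follows.

> **Algorithm 1: Policy Inception (McMahan et al., 2024).**
>
> Set $\hat U_{H+1}=\hat W_{H+1}=0$. For $h=H,\dots,1$ and each $s\in S$:
>
> 1. Let $A=Q_{1,h}(s;\hat U_{h+1})$ and $B=Q_{2,h}(s;\hat W_{h+1})$.
> 2. Choose $j\in[m]$ to maximize $\operatorname{val}(B,\operatorname{arg\,max}_aA[a,j])$, and let $\hat W_h(s)$ be the maximum.
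> 3. Set $\hat\sigma_h(s)=j$ and $\hat U_h(s)=\max_aA[a,j]$.
>
> Return $\hat\sigma$.

At state $t$ of Example 1, step 2 gives Left the value $\varepsilon$ and Right the value $0$. The algorithm must choose Left, which proves the following.

**Proposition 2 (Counterexample).** *In Example 1, $V_2^*(\hat\sigma)=\varepsilon$ and $\hat V_2=1$, for both kinds of victim and under every tie-breaking rule. Hence Theorem 3 of McMahan et al. (2024) is false.*

The step that fails is the second assertion of their Lemma 5. It presumes that an optimal fake policy can be built from one that is optimal at the later stages. This presumption is valid when later fake actions cannot change the victim's current response, which motivates our next assumption.

**Assumption 2 (Attacker Control).** At every reachable stage with $h<H$, the distribution $P_h(\cdot\mid s,a,b)$ does not depend on $a$.

For an ex-ante victim we also need the following.

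**Assumption 3 (Coverage).** Every deterministic policy pair visits every reachable stage.

Normal-form games satisfy both assumptions.

**Theorem 2 (Corrected Inception Theorem).** *Algorithm 1 solves $mH|S|$ LPs. Under Assumption 1, it has the following guarantees.*

1. *In every game, $\hat\sigma$ achieves the computed value $\mu^\top\hat W_1$ against a perfect victim.*
2. *Under Assumption 2, $\hat\sigma$ achieves $\hat V_2$ against a perfect victim. Under Assumptions 2 and 3, it also achieves $\hat V_2$ against an ex-ante victim.*
3. *Under Assumption 2, the algorithm, run on the reachable stages of a game with rational data, takes time polynomial in the bit length of the input.*

### 3.3 Limits of Efficient Inception

If $n=1$ or $m=1$, all fake policies have the same value. In every other case, no weaker condition on the dynamics suffices in part 2.

**Theorem 3 (Necessity).** *Fix $S,H,P,\mu$, action counts $n,m\ge2$, and $\eta>0$. Suppose that Assumption 2 fails, or that the victim is ex-ante and Assumption 3 fails. Then there are rewards for which $\hat V_2>0$ and every possible output of Algorithm 1 satisfies $V_2^*(\hat\sigma)\le\eta\hat V_2$.*

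The obstruction also applies to other algorithms, because fake threats at many states can encode a truth assignment.

**Theorem 4 (Hardness).** *For either kind of victim, it is NP-hard to distinguish $\hat V_2=1$ from $\hat V_2=0$, even when $H=m=2$ and the attacker's rewards lie in $\{0,1\}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a fake policy of positive value whenever one exists.*

## 4 Conclusions

For $n,m\ge 2$, Policy Inception is optimal for all rewards against a perfect victim exactly when the attacker controls the reachable transitions. Against an ex-ante victim, the exact condition is attacker control together with coverage. In these cases optimality follows from monotonicity. In general, a lie can act as a threat that changes the victim's earlier decisions, and choosing the best lie is NP-hard even with two steps.

**Broader Impact Statement.** These results are theoretical and introduce no new attack. Worst-case hardness is not a security guarantee, since a suboptimal attack can still do harm.

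## A Proofs for Section 2

### A.1 Proof of Lemma 1

Fix $\pi_2\in Y$. Set $u_{H+1}=0$ and
$$u_h(s)=\min_{x\in X_h(s)}x^\top Q_{2,h}(s;u_{h+1})\,\pi_{2,h}(s).$$
Monotonicity and backward induction give $u_h\le v_h$, and also $u_h\le V^\pi_{2,h}$ for every $\pi_1\in X$. The latter is an equality at all stages when $\pi_1$ always chooses a minimizer. So the worst-case value of $\pi_2$ is $u_h(s)$ from $(h,s)$ and $\mu^\top u_1$ from $\mu$.

Given $u_{h+1}=v_{h+1}$, the equation $u_h(s)=v_h(s)$ says precisely that $\pi_{2,h}(s)$ is a maximizer. Hence $u=v$ if and only if $\pi_2$ chooses a maximizer at every stage. The argument is symmetric in the players. ∎

### A.2 Proof of Proposition 1

Let
$$g_h(s,a):=U_h^\sigma(s)-Q_{1,h}(s;U^\sigma_{h+1})[a,\sigma_h(s)].$$
This is nonnegative, and it vanishes exactly when $a\in I_h^\sigma(s)$. Under $(\pi_1,\sigma)$ the terms in $U^\sigma$ telescope in expectation, so
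$$\mathbb E\Big[\sum_{k=h}^Hg_k(s_k,a_k)\ \Big|\ s_h=s\Big]=U^\sigma_h(s)-V_{1,h}^{\pi_1,\sigma}(s).$$
A policy supported on the sets $I^\sigma$ makes the left side zero. Hence $\pi_1$ is optimal from a given start if and only if it almost surely uses only actions in these sets. Starting from every stage gives the perfect case, and starting from $\mu$ gives the ex-ante case.

For the last claim, apply Lemma 1 with $X_h(s)$ the distributions on $I_h^\sigma(s)$ and $Y_h(s)=\Delta(m)$. Its recursion is then the recursion for $W^\sigma$. ∎

## B Proofs for Section 3.1

### B.1 Proof of Theorem 1

Apply Lemma 1 with the victim maximizing over $\Delta(n)$ and the attacker restricted to the belief. Call the resulting values $v$. At stage $(h,s)$, let $A'$ be the $n\times K$ matrix with columns $Q_{1,h}(s;v_{h+1})\pi^k_{2,h}(s)$. Then $v_h(s)$ is the value $z^*$ of the LP
$$\max\{z:\ x\in\Delta(n),\ A'^\top x\ge z\mathbf 1\}.$$
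By the equality case of the lemma, the perfect victim's optimal policies are exactly those that choose at each stage from
$$X_h(s)=\{x\in\Delta(n):\ A'^\top x\ge z^*\mathbf 1\}.$$

Apply Lemma 1 again, now with these sets and $Y_h(s)=\Delta(m)$. The attacker obtains an optimal policy by solving $\max_{y\in\Delta(m)}\min_{x\in X_h(s)}x^\top By$ at each stage, where $B$ is its matrix in that recursion. As in McMahan et al., strong LP duality for the feasible and bounded inner minimum turns this problem into the LP
$$\max\{z^*\mathbf 1^\top w-\alpha:\ A'w\le By+\alpha\mathbf 1,\ w\ge0,\ y\in\Delta(m),\ \alpha\in\mathbb R\}.$$
Thus each stage requires two LPs of the stated dimensions. ∎

### B.2 The Two Qualifications

**The victim must be perfect.** Let $H=2$. At step 1, attacker action 1 pays the attacker $\frac12$ and leads to a state with zero rewards. Attacker action 2 leads to a state $t$ where both players receive $\mathbb I[a=1]$. All other rewards are zero, and the victim believes that the attacker always plays 1.

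The recursion selects action 2 and computes the value $1$. An ex-ante victim does not expect to visit $t$ and may play $a=2$ there. Action 2 then guarantees only $0$, whereas action 1 guarantees $\frac12$.

**Exact values can be exponentially long.** Let $R_1=0$ and $n=m=2$, so that every victim policy is optimal. Play stays in the initial state while $a=b$ and otherwise moves to an absorbing state with zero rewards. In the initial state, the attacker receives $\mathbb I[a=b=2]$ before step $H$ and $1$ at step $H$.

With continuation value $w>0$, the stage matrix is $\operatorname{diag}(w,w+1)$, whose value is $w(w+1)/(2w+1)$. This maps a reduced fraction $p/q$ to
$$\frac{p(p+q)}{q(2p+q)}.$$
The result is reduced, because each factor of the numerator is coprime to each factor of the denominator. The denominators $1,3,21,\dots$ therefore at least square at each step, and the value at step 1 has $2^{\Omega(H)}$ bits.

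## C Proofs for Section 3.2

### C.1 Proof of Theorem 2

The algorithm evaluates $\operatorname{val}$ once for each triple $(h,s,j)$, which gives the count of LPs.

**Part 1.** The tables $\hat U$ and $\hat W$ satisfy (1) with $\sigma=\hat\sigma$. Hence $\hat W=W^{\hat\sigma}$, and Proposition 1 applies.

**Part 2.** By Assumption 2, at a reachable stage the victim's continuation term does not depend on $a$. (At $h=H$ it is zero.) Its response set to a fake action $j$ is therefore
$$J_h(s,j):=\operatorname*{arg\,max}_aR_{1,h}(s,a,j),$$
whatever the later fake actions are.

Fix any $\sigma$. We show by backward induction that $W^\sigma\le\hat W$ on reachable stages. Both vanish at step $H+1$. If the claim holds at step $h+1$, monotonicity gives
$$
\begin{aligned}
W_h^\sigma(s)&=\operatorname{val}\big(Q_{2,h}(s;W^\sigma_{h+1}),\,J_h(s,\sigma_h(s))\big)\\
&\le\max_j\ \operatorname{val}\big(Q_{2,h}(s;\hat W_{h+1}),\,J_h(s,j)\big)=\hat W_h(s).
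\end{aligned}
$$
Averaging over $\mu$ yields $V_2^*(\sigma)\le V_2^*(\hat\sigma)$ for a perfect victim.

Under Assumption 2, the stages visited by $(\pi_1,\sigma)$ do not depend on $\pi_1$. If Assumption 3 also holds, they are all the reachable stages. By Proposition 1, the two kinds of victim then obey the same constraints on reachable stages. So $V_2^*(\sigma)$ is the same for both, for every $\sigma$.

**Part 3.** We use two standard facts (Schrijver, 1986). Rational LPs can be solved in time polynomial in their bit length. The vertices of a rational polyhedron have bit length polynomial in that of its constraints. By the first fact, it suffices to bound the lengths of the computed values.

Under Assumption 2, the LP for $(h,s,j)$ can be written as
$$\max\Big\{z+c^\top y:\ y\in\Delta(m),\ \ z\le\sum_bR_{2,h}(s,a,b)\,y_b\ \text{ for all }a\in J_h(s,j)\Big\},$$
where $c_b$ is the expectation of $\hat W_{h+1}$ after attacker action $b$. The constraints involve only input data. Hence the LP has an optimal vertex whose length is polynomial in the input, whatever $c$ is.

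Fix one such vertex for each LP. Let $D$ be the product of the denominators of their coordinates and of all input numbers, so that $\log D$ is polynomial. One backward step multiplies a common denominator of the values by at most $D^2$. More precisely, every LP value and every entry of $\hat U$ at step $h$ is an integer multiple of $D^{-2(H-h+1)}$. Each has magnitude at most $H\max|R|$, and therefore has polynomial length. ∎

## D Proofs for Section 3.3

### D.1 Proof of Theorem 3

We reuse state $t$ of Example 1. A *switch with key $j$ and prize $\varepsilon$* is a stage with the following rewards:

- The victim receives $1$ if $(a,b)=(1,j)$, receives $0$ if $a=2$, and receives $-1$ otherwise.
- The attacker receives $\varepsilon\,\mathbb I[a=1]$.

For these immediate rewards, the victim's unique best response is action 1 against the key and action 2 against anything else. In both cases below, unspecified rewards are zero.

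**Case 1: Assumption 2 fails.** Choose a violating reachable stage $(h,s)$ with $h$ minimal. After relabeling the victim's actions, there are a state $t$ and an attacker action $b_0$ such that $p(a,b):=P_h(t\mid s,a,b)$ satisfies
$$\delta:=p(1,b_0)-p(2,b_0)>0.$$
Some deterministic attacker policy $\sigma'$ reaches $(h,s)$ with probability $\rho>0$. By the minimality of $h$, this probability does not depend on the victim's policy.

Put a switch with key 1 and prize $\eta\rho$ at $(h+1,t)$, and set
$$R_{1,h}(s,a,b)=\tfrac\delta2\,\mathbb I[a=1]-p(a,b),\qquad R_{2,h}(s,a,b)=\mathbb I[a\ne1].$$

The algorithm strictly prefers the key at $(h+1,t)$, so $\hat U_{h+1}$ is the indicator of $t$. The victim's matrix at $(h,s)$ then has entries $\frac\delta2\mathbb I[a=1]$, which gives $I^{\hat\sigma}_h(s)=\{1\}$. Against any perfect best response, the attacker can collect only the prize. Perfect best responses are also ex-ante best responses, so $V_2^*(\hat\sigma)\le\eta\rho$ for both kinds of victim.

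Now set $\sigma'_h(s)=b_0$ and $\sigma'_{h+1}(t)=2$, which leaves $\rho$ unchanged. Then $U^{\sigma'}_{h+1}=0$, and at $(h,s)$ the victim prefers action 2 to action 1 by $\delta/2$. This stage is visited whatever the victim does, so every best response of either kind avoids action 1 there. The attacker's rewards are nonnegative, and actually playing $\sigma'$ earns it at least $\rho$. Hence $\hat V_2\ge\rho$.

**Case 2: Assumption 2 holds, Assumption 3 fails, and the victim is ex-ante.** Visiting probabilities now depend only on the attacker. There are a stage $(h,t)$ and fake policies $\sigma,\sigma'$ such that $\sigma$ does not visit $(h,t)$ and $\sigma'$ visits it with probability $\rho>0$.

Give both players the reward $\mathbb I[a=1]$ at $(h,t)$. At each stage $(k,s)$ with $k<h$, put a switch with key $\sigma_k(s)$ and prize $\eta\rho/H$.

At a reachable switch, Assumption 2 makes the continuation terms independent of $a$. The response set is thus $\{1\}$ for the key and $\{2\}$ otherwise. Moreover, row 1 of the attacker's matrix exceeds row 2 by the prize in every column. The algorithm therefore chooses every such key, and $\hat\sigma$ does not visit $(h,t)$.

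By Proposition 1, some ex-ante best response to $\hat\sigma$ plays action 2 at $(h,t)$. The attacker can then collect only prizes, so $V_2^*(\hat\sigma)\le\eta\rho$. Every ex-ante best response to $\sigma'$ plays action 1 at $(h,t)$, so announcing and playing $\sigma'$ earns at least $\rho$. Hence $\hat V_2\ge\rho$. ∎

### D.2 Proof of Theorem 4

We reduce from satisfiability of formulas with exactly three distinct variables per clause, which is NP-complete (Garey and Johnson, 1979). Suppose there are $N$ variables and $M$ clauses.

Encode clause $i$ by $c_i\in\{-1,0,1\}^N$, where $c_{iv}$ is the sign with which variable $v$ occurs, or $0$ if it is absent. Put $c_0=0$. An assignment $z\in\{\pm1\}^N$ has $c_i^\top z\ge-1$ if it satisfies clause $i$, and $c_i^\top z=-3$ otherwise.

The game has an initial state, one state for each variable, and a sink. The victim's actions are $0,1,\dots,M$, and the attacker has two actions.

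- At step 1, victim action $i$ leads to state $v$ with probability $(1-c_{iv})/(2N)$. These probabilities sum to at most $1$, and the remainder goes to the sink.
- At step 1, victim action $0$ pays the victim $1/N$ and the attacker $1$.
- At step 2 in a variable state, the victim receives $+1$ if the attacker plays action 1 and $-1$ otherwise.
- All other rewards are zero.

A fake policy $\sigma$ determines the assignment $z_v=U_2^\sigma(v)\in\{\pm1\}$, and every assignment arises in this way. At step 1, the victim's perceived advantage of action $0$ over action $i\ge1$ is
$$\frac1N+\sum_v\frac{z_v}{2N}-\sum_v\frac{(1-c_{iv})z_v}{2N}=\frac{2+c_i^\top z}{2N}.$$
This is positive if $z$ satisfies clause $i$ and negative otherwise.

By Proposition 1, a victim of either kind surely plays $0$ when $z$ satisfies the formula, and never plays $0$ otherwise. The attacker is paid only when the victim plays $0$. Therefore
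$$V_2^*(\sigma)=\mathbb I[z\text{ satisfies the formula}].$$
The game has polynomial size, and a satisfying assignment can be read directly from any fake policy of positive value. Both claims follow. ∎
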